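# How Often and How Much Must the Planner Decide? Exact Limits of Safe Hierarchical Control and Planning for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical planning and control, a slow planner selects convex obstacle-free corridors and a fast controller keeps the vehicle inside them. Existing guarantees are sufficient conditions for particular designs. We derive necessary and sufficient conditions for the architecture itself. We consider discrete-time linear systems whose input affects the output within one step. The disturbance sets are multiples of a symmetric polytope, and obstacles are avoided at the sampling instants. The planner chooses among $N$ alternatives every $M$ steps, while the lower layer has full state feedback.

Our first result is a data-rate theorem in which zeros replace poles. Let the plant be stabilizable, let the input act directly on all outputs, and let the disturbance excite the unstable zeros $z_i$. Then, in every environment with sufficiently narrow and regularly occurring gaps, safe bounded operation is possible if and only if $N>\prod_i|z_i|^M$. Next, for unrestricted $N$, an obstacle-free set iteration characterizes when period $M$ suffices for every task that any feedback law solves with given reserves. When these reserves include no extra obstacle clearance, we determine the exact threshold on $N$ and the exponential rate at which the required disturbance reserve grows with $M$. For directly actuated plants with one critical zero, we obtain the trade-off in closed form if $N$ is unrestricted or the corridors are narrow.

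## 1 Introduction

Autonomous vehicles must react quickly to disturbances, and they must make discrete decisions, such as on which side to pass an obstacle. These duties are commonly assigned to two layers. A planner makes the discrete decisions at a low rate, and a tracking controller solves a convex problem at a high rate. The designer then has to decide how slow the planner may be and how much it has to tell the controller.

Kögel, Ibrahim, Kallies and Findeisen [1] couple a mixed-integer planner with a cyclic horizon tube MPC through mode-dependent contracts. They prove recursive feasibility and obstacle avoidance. They also argue that demanding missions call for frequent replanning, and they remark that cutting the feedback to the planner costs performance. Other certified designs use reachability-based tracking bounds [2], barrier functions [3], simulation functions [4], assume-guarantee contracts [5] or learning [6]. Such results show that one design works, but they cannot show that every design with a slower planner fails. Matni, Ames and Doyle [7] call for a quantitative theory of layered multi-rate control and name the treatment of uncertainty as an open problem. Delays and data rates within layers are studied in [8] for sensorimotor tracking models.

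The closest converse results come from other settings. The data-rate theorem [9, 10] states that stabilization requires a rate above the sum of the logarithms of the unstable poles. It places no restriction on a hierarchy whose lower layer measures the state exactly. Unstable zeros are known to limit tracking accuracy [11], and freedom in the reference can be used to control the zero dynamics [12]. For walking robots, capturability analysis [13] quantifies how step timing, step length and foot size limit the recovery of an inverted pendulum.

We derive limits that hold for all hierarchical designs, together with designs that attain them. The underlying mechanism is simple. A narrow corridor takes away the lower layer's authority over the zero dynamics, so the planner has to stabilize them.

We make three contributions:

1. We prove a data-rate theorem for the planner in a given environment (Theorem 1). The growth of the unstable zero dynamics must be paid for by planner decisions or by corridor width.
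2. We reduce the comparison with arbitrary feedback laws, over all tasks, to a single game without obstacles (Proposition 1). For unrestricted messages, a convex set iteration solves this game (Theorem 2).
3. From the game we obtain the thresholds on rate and period when no extra clearance is granted (Theorem 3). We also obtain a closed form for directly actuated plants with one critical zero, if messages are unrestricted or corridors are narrow (Theorem 4).

Several tools are borrowed. Steering a simulated copy of the plant through its disturbance input is the "control with a guide" of Krasovskii and Subbotin [14]. Proving that a relation between two systems is necessary for transferring all controllers follows the spirit of [15]. The set iteration is of the type introduced in [16], and the coding and volume arguments adapt those of [9, 10].

Section 2 states the problem and Section 3 derives the limits. Section 4 evaluates them for two aerial vehicle models, and Section 5 concludes.

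*Notation.* The Minkowski sum and difference are $\oplus$ and $\ominus$. We use the maximum norm, with unit ball $\mathbb B$. A *symmetric polytope* is a nonempty compact convex polytope $\mathbb P=-\mathbb P$, possibly without interior. Eigenvalues and zeros are counted with algebraic multiplicity.

## 2 Problem Formulation

The vehicle is described by
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k,\tag{1}$$
with measured state $x_k\in\mathbb R^n$, input $u_k$ and disturbance $w_k$.

*Obstacle avoidance:* As in [1], we require $y_k\notin\mathbb O$ at the sampling instants, where $\mathbb O$ is the union of the obstacles.

*Disturbance bounds and operating modes:* A mode $i$ consists of polytopes $\mathbb X_i,\mathbb U_i$ and a level $\sigma(i)>0$. Using mode $i_k$ at time $k$ requires $x_k\in\mathbb X_{i_k}$ and $u_k\in\mathbb U_{i_k}$. It guarantees $w_k\in\sigma_k\mathbb W$, where $\sigma_k=\sigma(i_k)$.

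**Assumption 1** (Plant and modes). We have $CB\ne0$, and $\mathbb W$ is a symmetric polytope. Consecutive modes must satisfy $\sigma_{k+1}\ge\theta\sigma_k$ for a fixed $\theta\in(0,1]$.

This assumption holds throughout. A small $\theta$ allows a quick change from a fast, imprecise mode to a slow, precise one.

*Tasks:* A task consists of an initial state, a horizon $T$, finitely many modes, some of which are goal modes, and finitely many bounded open polytopic obstacles. A policy selects $(i_k,u_k)$ as a function of $x_0,\dots,x_k$. It *solves* the task if, for all admissible disturbances, the mode constraints hold for $k<T$, the outputs $y_1,\dots,y_T$ avoid $\mathbb O$, and $i_{T-1}$ is a goal mode.

**Definition 1** (Hierarchy). A policy is an *$(M,N)$-hierarchy* if the following holds. At each planning instant $k=0,M,2M,\dots$, one of $N$ messages is chosen as a function of $x_0,\dots,x_k$. The messages sent so far determine convex *corridors* $\mathbb F_{k+1},\dots,\mathbb F_{k+M}$ disjoint from $\mathbb O$. For all admissible disturbances, $y_{k+j}\in\mathbb F_{k+j}$ for $j=1,\dots,M$. We write $N=\infty$ if the messages are unrestricted.

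Both layers may be nonlinear, have memory and use unlimited computation. The scheme of [1] is an $(M,\infty)$-hierarchy whose corridors are the output tubes. Planning without feedback corresponds to $N=1$. Every safe policy is a $(1,\infty)$-hierarchy, with corridors $C(Ax_k+Bu_k)\oplus\sigma_kC\mathbb W$.

*Reserves:* Contracts tighten constraints, so we compare hierarchies with policies that have something to spare. Let $\lambda\ge1$, and let $\mathbb E,\mathbb V,\mathbb Y$ be symmetric polytopes. A policy solves a task *with reserves* $(\lambda,\mathbb E,\mathbb V,\mathbb Y)$ if it solves it for all $w_k\in\lambda\sigma_k\mathbb W$, with
$$x_k\oplus\sigma_k\mathbb E\subseteq\mathbb X_{i_k},\qquad u_k\oplus\sigma_k\mathbb V\subseteq\mathbb U_{i_k},\qquad (y_{k+1}\oplus\sigma_k\mathbb Y)\cap\mathbb O=\emptyset .$$

**Definition 2** (Universality). The pair $(M,N)$ is *universal* for given reserves if every task that some policy solves with these reserves is solved by some $(M,N)$-hierarchy.

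## 3 Limits of Hierarchical Planning and Control

We first consider a single environment and then all tasks at once. Both parts use the following versions of the classical data-rate arguments, which are proved in the Appendix.

**Lemma 1** (Control through a finite alphabet).

(a) Consider $\xi_{k+1}=\beta_k(\Phi\xi_k+\Gamma b_k)+\eta_k$ with $(\Phi,\Gamma)$ stabilizable, $\xi_0$ given, and arbitrary $\beta_k\in(0,1]$ and $\|\eta_k\|\le\bar\eta$. Suppose that $\Phi$ is Schur stable, or that $N>\prod_{|\mu|\ge1}|\mu|^M$, where $\mu$ runs over the eigenvalues of $\Phi$. Then there are $N$-valued messages and inputs $b_k$ that keep $\xi_k$ and $b_k$ uniformly bounded. The message at a planning instant $k$ depends on $\xi_0,\dots,\xi_k$ and $\beta_0,\dots,\beta_{k-1}$. The input $b_k$ depends only on the messages up to time $k$ and on $\beta_0,\dots,\beta_{k-1}$. If $\xi_0=0$, then $b_0=0$.

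(b) Consider $\chi_{k+1}=Z\chi_k+b_k+\eta_k$ in positive dimension, with $Z$ invertible, $\chi_0$ given, and $\eta_k$ arbitrary in a symmetric polytope $\mathbb D$. Let $\mathbb D,Z\mathbb D,\dots$ span the space. At time $k$, one of $N_k<\infty$ messages is chosen as a function of $\eta_0,\dots,\eta_{k-1}$, and the messages so far determine $b_k$. Suppose that $N_k$ is $M$-periodic with $N_0\cdots N_{M-1}\le|\det Z|^M$. Then for every $\rho$ there is a $T$ such that no strategy guarantees $\|\chi_k\|\le\rho$ for all $k\le T$.

### 3.1 Upper-layer: Data Rate in a Given Environment

**Assumption 2** (Direct actuation). The matrix $CB$ has full row rank.

This assumption is used only in Theorems 1 and 4. It allows the lower layer to assign the predicted output $\hat y=C(Ax+Bu)$.

Let $J$ be a right inverse of $CB$, let $B_z=BJ$, and let the columns of $B_0$ span $B\ker(CB)$. Choose $F_0$ such that $A_z=A-B_zCA+B_0F_0$ is nilpotent on the controllable subspace of $(A-B_zCA,B_0)$. Then
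$$Ax+Bu=A_zx+B_z\hat y+B_0u^0.\tag{2}$$
Every input $u$ gives a pair $(\hat y,u^0)$, and every pair is realized by an input that is linear in $(x,\hat y,u^0)$. The nonzero eigenvalues of $A_z$ are the nonzero invariant zeros of $(A,B,C)$. If $\Psi A_z=Z\Psi$ with $Z$ invertible, then $\Psi B_0=0$, because $Z^n\Psi B_0=\Psi A_z^nB_0=0$.

In this subsection there is one mode with $\sigma=1$, the horizon is infinite, and $\mathbb O$ is an arbitrary set. Instead of imposing state and input constraints, we call a hierarchy *bounded* if states and inputs are bounded uniformly in time and in the disturbances.

Choose $\Psi$ of full row rank with $\Psi A_z=Z\Psi$, where the eigenvalues of $Z$ are the zeros $z_i$ with $|z_i|\ge1$. The environment has *width at most $Q$* if there is a $\gamma\in(0,1)$ such that, for every convex $\mathbb F$ disjoint from $\mathbb O$, the set $\Psi B_z(\mathbb F\ominus C\mathbb W)$ can be covered by $Q$ translates of $\gamma\Psi\mathbb W$. Thus $Q$ compares the authority left inside a corridor with that of the disturbance.

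**Theorem 1** (Data-rate theorem for the planner). Let Assumption 2 hold and let $(A,B)$ be stabilizable. Suppose that there is at least one zero with $|z_i|\ge1$, and that $\Psi\mathbb W,Z\Psi\mathbb W,\dots$ span the range of $\Psi$.

(a) In an environment of width at most $Q$, every bounded $(M,N)$-hierarchy satisfies
$$\frac1M\log N+\log Q>\sum_{|z_i|\ge1}\log|z_i|.\tag{3}$$

(b) Suppose that every point of the output space lies within a fixed distance of some $\hat y$ with $(\hat y\oplus C\mathbb W)\cap\mathbb O=\emptyset$. If $N>\prod_{|z_i|\ge1}|z_i|^M$, then a bounded $(M,N)$-hierarchy exists.

For environments of width one with the property in (b), the condition on $N$ is therefore necessary and sufficient.

*Proof.* (a) We may assume $N<\infty$. The corridor $\mathbb F_{k+1}$ is fixed before $w_k$ acts, so $\hat y_k\in\mathbb F_{k+1}\ominus C\mathbb W$. Hence $\Psi B_z\hat y_k=b_k+\Psi w_k''$, where $w_k''\in\gamma\mathbb W$ and $b_k$ is one of $Q$ points determined by the corridor.

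Let the disturbance be $w_k=w_k'-w_k''$, with $w_k'\in(1-\gamma)\mathbb W$ arbitrary. By (2), $\chi_k=\Psi x_k$ obeys
$$\chi_{k+1}=Z\chi_k+b_k+\Psi w_k'.$$
Fix one $w'$ for each value of $\Psi w'$, and regard the index of $b_k$ as an additional message. The product of the alphabet sizes over a period is then $NQ^M$. Lemma 1(b) gives $NQ^M>|\det Z|^M$.

(b) The pair $(A_z,B_z)$ is stabilizable. Indeed, an unstable left eigenvector of $A_z$ that annihilates $B_z$ also annihilates $B_0$, hence $B$, and is then a left eigenvector of $A$.

Apply Lemma 1(a) with $\xi=x$, $(\Phi,\Gamma)=(A_z,B_z)$ and $\beta_k=1$. The planner replaces $b_k$ by a point $\hat y_k$ at bounded distance for which $\mathbb F_{k+1}=\hat y_k\oplus C\mathbb W$ avoids $\mathbb O$. The lower layer realizes $\hat y_k$ with $u^0=0$. The resulting noise $\eta_k=w_k+B_z(\hat y_k-b_k)$ has a bound that is known in advance, so the lemma applies. ∎

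**Remark 1** (Zeros instead of poles). The poles do not enter (3), because the lower layer can move them. In an environment of width one, even an open-loop stable plant needs a positive planning rate if it meets the hypotheses of Theorem 1.

### 3.2 Lower-layer: Contracts That Serve Every Task

We return to tasks with modes and constraints. Given reserves, put $\mathbb A=(\lambda-1)C\mathbb W\oplus\mathbb Y$. The *contract game* starts from $q_0=r_0=0$ and evolves by
$$e_k=\frac{\beta_k}{\theta}(q_k-r_k),\qquad p_{k+1}=Ae_k+Bv_k,\qquad q_{k+1}=p_{k+1}+w_k.\tag{4}$$
An opponent chooses $\beta_k\in(0,1]$ and $w_k\in\mathbb W$. The two layers must ensure
$$r_k\in\lambda\mathbb W,\qquad e_k\in\mathbb E,\qquad v_k\in\mathbb V,\qquad Cp_{k+1}\in\mathbb A.\tag{5}$$
At a planning instant $k$, the planner sends one of $N$ messages, knowing all moves before time $k$. The value $r_k$ may depend only on the messages up to time $k$ and on $\beta_0,\dots,\beta_{k-1}$. The lower layer chooses $v_k$ knowing the past, $r_k$ and $\beta_k$, but not $w_k$. The game involves neither obstacles nor a task.

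**Proposition 1** (Reduction to the contract game).

(a) If the layers can ensure (5) for all time, then $(M,N)$ is universal.

(b) If $(M,N)$ is universal, then for every $T$ the layers can ensure (5) for $k<T$ when $\beta_k\equiv1$.

*Proof.* (a) Take a policy that solves the task with reserves. The planner runs it on a guide with $\tilde x_0=x_0$, which produces modes $i_k$ and inputs $\tilde u_k$. The guide evolves by
$$\hat x_{k+1}=A\tilde x_k+B\tilde u_k,\qquad \tilde x_{k+1}=\hat x_{k+1}+\sigma_kr_{k+1}.$$
Its disturbances are admissible by (5). Set $\beta_0=1$ and $\beta_{k+1}=\theta\sigma_k/\sigma_{k+1}\le1$.

The vehicle uses mode $i_k$ and input $u_k=\tilde u_k+\sigma_kv_k$. Its disturbance, divided by $\sigma_k$, is the opponent's move $w_k$. Induction gives
$$x_k=\tilde x_k+\sigma_ke_k,\qquad x_{k+1}=\hat x_{k+1}+\sigma_kq_{k+1}.$$
The reserves and (5) imply the mode constraints, and the last mode is a goal mode. Moreover,
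$$y_{k+1}\in\mathbb F_{k+1}:=C\hat x_{k+1}\oplus\sigma_k(\lambda C\mathbb W\oplus\mathbb Y).$$
This convex set avoids $\mathbb O$, since the guide keeps its clearance for every disturbance in $\lambda\sigma_k\mathbb W$. By induction, $r_k$, $\tilde x_k$, $\beta_k$ and $\mathbb F_{k+1}$ are functions of the messages up to time $k$. We have thus constructed an $(M,N)$-hierarchy.

(b) The proof has three parts. We construct a task, show that any hierarchy solving it plays the game up to an error $\varepsilon$, and let $\varepsilon\to0$.

1) Fix $T$ and $\varepsilon\in(0,1)$. Choose a finite set $\mathcal N\subset\lambda\mathbb W$ with $\lambda\mathbb W\subseteq\mathcal N\oplus\varepsilon'\mathbb B$. For words $\nu$ over $\mathcal N$ of length $|\nu|<T$, define
$$\sigma(\nu)=\theta^{|\nu|},\qquad \tilde x_\emptyset=0,\qquad \hat x_\nu=A\tilde x_\nu+B\tilde u_\nu,\qquad \tilde x_{\nu r}=\hat x_\nu+\sigma(\nu)r .$$
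Since $CB\neq0$, the inputs $\tilde u_\nu$ can be chosen successively so that the origin and the points $C\hat x_\nu$ are pairwise more than any given distance $D$ apart. Each word defines a mode and a gap:
$$\mathbb X_\nu=\tilde x_\nu\oplus\sigma(\nu)(\mathbb E\oplus\varepsilon\mathbb B),\qquad \mathbb U_\nu=\tilde u_\nu\oplus\sigma(\nu)\mathbb V,$$
$$\mathbb G_\nu=C\hat x_\nu\oplus\sigma(\nu)(\lambda C\mathbb W\oplus\mathbb Y\oplus\varepsilon\mathbb B).$$
Let $x_0=0$, and let the words of length $T-1$ be the goal modes. Let $\mathbb O$ be a large open box minus all gaps, which is a finite union of bounded open polytopes.

Consider the policy that rounds each observed disturbance, divided by its level, to $\mathcal N$. It appends the result to its current word $\nu$ and applies $\tilde u_\nu$ in mode $\nu$. Its state differs from $\tilde x_\nu$ by at most $\varepsilon'\sum_{j<T}\|A^j\|$. For small $\varepsilon'$ it therefore solves the task with reserves. By universality, some $(M,N)$-hierarchy solves the task.

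2) The sets $C\mathbb X_{\nu r}$, $\mathbb G_\nu$ and $C(A\mathbb X_\nu\oplus B\mathbb U_\nu\oplus\sigma(\nu)\mathbb W)$ lie within a distance $D_0$ of $C\hat x_\nu$, and $C\mathbb X_\emptyset$ lies within $D_0$ of the origin. Here $D_0$ does not depend on the inputs $\tilde u_\nu$. Take $D>2D_0$, and let the box contain all these sets.

The modes $\nu_k$ of the hierarchy must then start at $\emptyset$ and grow by one letter $r_k$ per step, and $y_{k+1}\in\mathbb G_{\nu_k}$. The corridor $\mathbb F_{k+1}$ is connected and avoids $\mathbb O$, so it lies in $\mathbb G_{\nu_k}$. Consequently, the messages up to time $k$ determine $\nu_k$, and hence $r_k$.

Put $e_k=\theta^{-k}(x_k-\tilde x_{\nu_k})$ and $v_k=\theta^{-k}(u_k-\tilde u_{\nu_k})$, and divide the disturbance at time $k$ by $\theta^k$. These variables obey (4) with $\beta_k=1$. They satisfy $e_k\in\mathbb E\oplus\varepsilon\mathbb B$, $v_k\in\mathbb V$ and
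$$Cp_{k+1}\oplus C\mathbb W\subseteq\mathbb A\oplus\varepsilon\mathbb B\oplus C\mathbb W .$$
Comparing support functions gives $Cp_{k+1}\in\mathbb A\oplus\varepsilon\mathbb B$.

3) Consider the $T$-step game whose cost is the largest distance of an $e_k$ from $\mathbb E$ or of a $Cp_{k+1}$ from $\mathbb A$. For $N=\infty$, the planner directly chooses the values $r_k\in\lambda\mathbb W$ of each period. For $N<\infty$, it first chooses a finite table of these values for all message histories, and later chooses the messages. In both cases there are finitely many moves with perfect information, the move sets are compact, and the cost is continuous. Backward induction yields an optimal strategy. Its worst-case cost is at most $\varepsilon$ for every $\varepsilon$, and hence zero. ∎

For $N=\infty$ the game is convex. Given a set $\mathbb P$, let $\mathcal G_M(\mathbb P)=\mathbb P$. For $j=M-1,\dots,0$, let $\mathcal G_j(\mathbb P)$ consist of all $(q,r_j,\dots,r_{M-1})$ such that $r_j\in\lambda\mathbb W$, $e=(q-r_j)/\theta\in\mathbb E$, and some $v\in\mathbb V$ satisfies
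$$C(Ae+Bv)\in\mathbb A,\qquad (Ae+Bv+w,\,r_{j+1},\dots,r_{M-1})\in\mathcal G_{j+1}(\mathbb P)\quad\forall w\in\mathbb W.\tag{6}$$
Let $\operatorname{Pre}(\mathbb P)$ be the projection of $\mathcal G_0(\mathbb P)$ onto $q$. Define $\mathbb P_0=\mathbb R^n$ and $\mathbb P_{\ell+1}=\operatorname{Pre}(\mathbb P_\ell)$. These sets decrease, and for $\ell\ge1$ each is empty or a symmetric polytope.

**Theorem 2** (Admissible planning periods). The pair $(M,\infty)$ is universal for the reserves $(\lambda,\mathbb E,\mathbb V,\mathbb Y)$ if and only if $\mathbb P_\ell\ne\emptyset$ for all $\ell$.

*Proof.* If the pair is universal, Proposition 1(b) provides a strategy for $T=\ell M$. Backward induction along its plays gives $0\in\mathbb P_\ell$.

Conversely, $\mathbb P=\bigcap_\ell\mathbb P_\ell$ is nonempty, compact, convex and symmetric. By compactness, $\mathcal G_j(\mathbb P)=\bigcap_\ell\mathcal G_j(\mathbb P_\ell)$ and $\operatorname{Pre}(\mathbb P)=\mathbb P$. The sets $\mathcal G_j(\mathbb P)$ are nonempty, convex and symmetric. They therefore contain the origin and are mapped into themselves by every factor $\beta\in(0,1]$.

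At a planning instant with $q\in\mathbb P$, the planner sends a word $(r_0,\dots,r_{M-1})$ that completes $q$ to an element of $\mathcal G_0(\mathbb P)$. At time zero it sends the zero word. In step $j$ of the period, the current entry $r_j$ is played. Once $\beta$ is revealed, the tuple $(q,r_j,\dots,r_{M-1})$ is multiplied by $\beta$, and the lower layer chooses $v$ from (6) for the scaled tuple. The scaled remainder of the word is kept for the following steps.

This ensures (5) and returns $q$ to $\mathbb P$ after $M$ steps. Proposition 1(a) completes the proof. ∎

**Remark 2** (Structure of the layers). The lower layer solves the convex problem (6), whose constraints repeat with period $M$ and do not depend on the task. In this sense the cyclic horizon structure of [1] loses nothing. Unlike in [1], the reference input may vary within a period. The planner evaluates the guide policy once per period for $M$ steps, and we make no claim about the cost of finding that policy.

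### 3.3 Rate and Period for General Plants

We now take $\mathbb Y=\{0\}$, so that the hierarchy faces exactly the same obstacles as the policy it is compared with. Let $\mathcal W=\operatorname{span}\mathbb W$. Then (5) forces $p_k\in\mathcal V_0:=\{x: Cx\in C\mathcal W\}$.

We use the following standard facts of geometric control [17]. The recursion $\mathcal V_{j+1}=\mathcal V_0\cap A^{-1}(\mathcal V_j+\operatorname{im}B)$ stops at the largest controlled invariant subspace $\mathcal V=\mathcal V_n$ of $\mathcal V_0$. The largest controllability subspace $\mathcal R\subseteq\mathcal V$ contains $\mathcal V\cap\operatorname{im}B$. There is a feedback $F$ such that $A_F=A+BF$ leaves $\mathcal V$ and $\mathcal R$ invariant and is nilpotent on $\mathcal R$. The eigenvalues of $A_F$ on $\mathcal V/\mathcal R$ do not depend on $F$. They are the invariant zeros for the output $y$ modulo $C\mathcal W$.

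Consider the decoupling condition
$$A\mathcal W\subseteq\mathcal V+\operatorname{im}B.\tag{7}$$
If it holds, choose a linear map $H$ on $\mathcal W$ such that $E=A+BH$ maps $\mathcal W$ into $\mathcal V$. Let $\mathcal S$ be the smallest $A_F$-invariant subspace containing $E\mathcal W$. We call the eigenvalues $z_i$ of $A_F$ on $(\mathcal S+\mathcal R)/\mathcal R$ the *excited zeros*, and those with $|z_i|\ge\theta$ *critical*. The nonzero excited zeros are exactly the nonzero eigenvalues of $A_F$ on $\mathcal S$.

**Theorem 3** (Thresholds on rate and period). Let $\mathbb Y=\{0\}$.

(a) For $N<\infty$, the pair $(M,N)$ is universal for some $\lambda,\mathbb E,\mathbb V$ if and only if (7) holds and either there is no critical zero or
$$N>\prod_{z_i\text{ critical}}\left(\frac{|z_i|}{\theta}\right)^{M}.\tag{8}$$

(b) Let $\Lambda(M)$ be the infimum of all $\lambda$ for which $(M,\infty)$ is universal with some $\mathbb E,\mathbb V$. If (7) fails, then $\Lambda(M)=\infty$ for $M\ge n+2$. If (7) holds, then, with $z_i$ running over the excited zeros,
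$$\lim_{M\to\infty}\Lambda(M)^{1/M}=\max\Big\{1,\ \max_i\frac{|z_i|}{\theta}\Big\}.$$

*Proof.* Put $p_0=w_{-1}=0$, so that $q_k=p_k+w_{k-1}$ for all $k$. We first construct strategies and then prove the three converse statements.

1) *Sufficiency.* Let (7) hold. The lower layer uses $v_k=\beta_k\big(Fp_k+H(w_{k-1}-r_k)\big)/\theta$, which gives
$$p_{k+1}=\frac{\beta_k}{\theta}\big(A_Fp_k+E(w_{k-1}-r_k)\big)\in\mathcal S.\tag{9}$$
On $\mathcal S$ this system is controllable through $r_k\in\mathcal W$. Under the condition in (a), Lemma 1(a) keeps $p_k$ and $r_k$ bounded, and with them $e_k$ and $v_k$. Since $r_k\in\mathcal W$ and $Cp_k\in C\mathcal W$, condition (5) holds for large $\lambda,\mathbb E,\mathbb V$. Proposition 1(a) gives universality.

For $N=\infty$ and $M\ge n$, choose $K:\mathcal S\to\mathcal W$ with $A_F-EK$ nilpotent on $\mathcal S$. The planner sets $\hat p_k=p_k$ at each planning instant. In between, it propagates $\hat p_{k+1}=\beta_k(A_F-EK)\hat p_k/\theta$ and uses $r_k=K\hat p_k$. The propagated value is zero by the end of the period. Hence $p_k$ and $r_k$ are bounded by $c\sum_{j<M}\|(A_F|_{\mathcal S}/\theta)^j\|$, with $c$ independent of $M$. The spectral radius formula gives the upper bound in (b).

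2) *Necessity of (7).* Let $(M,N)$ be universal, with $N<\infty$ or $M\ge n+2$. Take the strategy of Proposition 1(b) for $T=n+2$, and fix $w^*\in\mathbb W$. Consider the plays with $w_0=tw^*$, $t\in[0,1]$, and no later disturbance. Two different values of $t$ produce the same $r_0,\dots,r_{T-1}$.

The difference of these two plays satisfies $\delta p_k\in\mathcal V_0$ for $k\le n+2$, and $\delta p_{k+1}\in A\,\delta p_k/\theta+\operatorname{im}B$ for $k\ge2$. Thus $\delta p_2\in\mathcal V_n=\mathcal V$. Since $\delta p_2\in\delta t\,Aw^*/\theta+\operatorname{im}B$ with $\delta t\ne0$, condition (7) follows.

3) *Necessity of (8).* Let (7) hold, suppose that a critical zero exists, and take the strategy of Proposition 1(b) for a long horizon $T$. By (7), $p_{k+1}\in\mathcal V_j$ implies $p_k\in\mathcal V_{j+1}$. Therefore $p_k\in\mathcal V$ for $k\le T-n$. In this range the equation in (9), with $\beta_k=1$, holds up to a term in $\mathcal V\cap\operatorname{im}B\subseteq\mathcal R$, whatever the lower layer does.

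Let $\Psi_c$ map $\mathcal S+\mathcal R$ to its quotient by $\mathcal R$ and then project onto the spectral subspace of the critical zeros. Let $Z_c$ be the map induced there by $A_F$. Then $\chi_k=\Psi_c(A_Fp_k+Ew_{k-1})$ obeys
$$\chi_{k+1}=\frac{Z_c}{\theta}(\chi_k-\Psi_cEr_k)+\Psi_cEw_k.\tag{10}$$
It is bounded independently of $T$, because $p_k\in A\mathbb E\oplus B\mathbb V$. The spanning condition of Lemma 1(b) holds by the definition of $\mathcal S$. The lemma yields (8).

4) *Lower bound on $\Lambda(M)$.* Since $\Lambda(M)\ge1$, we may assume $\zeta=\max_i|z_i|/\theta>1$. Let $\varphi$ be a corresponding, possibly complex, left eigenvector of $Z_c$. The spanning condition gives $d=\max_{w\in\mathbb W}|\varphi\Psi_cEw|>0$. Let $w^*$ be a maximizer.

With $w_k=0$, equation (10) gives $|\varphi\chi_{k+1}|\ge\zeta(|\varphi\chi_k|-\lambda d)$. Any excess over $\zeta\lambda d/(\zeta-1)$ therefore grows geometrically. As $T\to\infty$, boundedness forces $|\varphi\chi_M|\le\zeta\lambda d/(\zeta-1)+o(1)$ in every play.

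The two plays with $w_0=\pm w^*$ and no later disturbance share $r_0,\dots,r_{M-1}$. Their values of $\varphi\chi_M$ thus differ by $2d\zeta^{M-1}$ in modulus. Hence $\lambda\ge(\zeta-1)\zeta^{M-2}$. ∎

**Remark 3** (Cost of changing modes). All critical zeros together determine the data rate, while the largest one determines the period. Allowing the disturbance level to fall by the factor $\theta$ per step adds $\log(1/\theta)$ to the rate for each unstable excited zero. It also makes excited zeros with $\theta\le|z_i|<1$ critical.

### 3.4 Closed-form Solution for One Critical Zero

Let Assumption 2 hold, and let $\mathbb Y$ be arbitrary again. Suppose that $A_z$ has a simple eigenvalue $z$ with $|z|>\theta$, and that all other eigenvalues have modulus less than $\theta$. Then $z$ is real. With a left eigenvector $\psi$, define
$$\zeta=\frac{|z|}{\theta},\qquad d=\max_{w\in\mathbb W}\psi w,\qquad s=\frac1d\max_{a\in\mathbb A}\psi B_za,$$
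where we assume $d>0$. The ratio $s$ measures the slack inside a corridor.

**Theorem 4** (Exact trade-off). In this setting, $(M,\infty)$ is universal for given $\lambda,\mathbb Y$ and some $\mathbb E,\mathbb V$ if and only if
$$\lambda\ge\zeta^{M-1}\Big(1-\frac s\zeta\Big).\tag{11}$$
For $N<\infty$ and $s<1$, the same holds for $(M,N)$ if and only if, in addition,
$$\lambda\,(N-\zeta^M)\ge\zeta^{M-1}(N-1)(1-s).\tag{12}$$

*Proof.* By (2), the scalar $\chi_k=\psi q_k$ obeys
$$\chi_{k+1}=\beta_k\zeta(\chi_k-\rho_k)+\alpha_k+\omega_k,\qquad|\rho_k|\le\lambda d,\quad|\alpha_k|\le sd,\quad|\omega_k|\le d .$$
Here $\rho_k=\psi r_k$, $\alpha_k=\psi B_zCp_{k+1}$ and $\omega_k=\psi w_k$ can take any values in these ranges. If $z<0$, we have changed signs at odd times. Define
$$\Delta=\frac{(\zeta\lambda-1+s)\,d}{\zeta-1},\qquad h=\frac{(\zeta^{1-M}\lambda-1+s)\,d}{\zeta-1}.$$
Then (11) reads $\zeta h\ge sd$, and (12) reads $Nh\ge\Delta$. Moreover, $\Delta-h=\lambda d\sum_{j<M}\zeta^{-j}$, and $M$ iterations of $f(\delta)=\zeta\delta+(1-s)d$ take $h$ to $\Delta$.

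1) *Sufficiency.* It is enough to keep $\chi_k$ bounded. With $u^0=0$, the other spectral components of $q_k$ form a stable system with bounded inputs, so $e_k$ and $v_k$ are then bounded too. If $s\ge\zeta$, the lower layer alone keeps $|\chi_k|\le d$. So let $s<\zeta$.

Suppose that $|\chi_k|\le\Delta$ at a planning instant. The planner announces a center $c_k$ with $|c_k|\le\Delta-h$ and $|\chi_k-c_k|\le h$, taking $c_0=0$. If $Nh\ge\Delta$, then $N$ fixed centers suffice. During the period, $\rho_k$ is $c_k$ saturated at $\pm\lambda d$, and $c_{k+1}=\beta_k\zeta(c_k-\rho_k)$. By the formula for $\Delta-h$, the center is zero after $M$ steps.

The lower layer uses $\alpha_k$ to cancel as much of $\beta_k\zeta(\chi_k-c_k)$ as possible. A bound $\delta\ge sd/\zeta$ on $|\chi_k-c_k|$ then gives the next bound $f(\delta)\ge d>sd/\zeta$. Starting from $h$, we obtain $|\chi_{k+M}|\le\Delta$. Proposition 1(a) applies.

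2) *Necessity.* Take the strategies of Proposition 1(b). By playing $\omega_k=d\operatorname{sign}\chi_k$, the opponent multiplies any excess of $|\chi_k|$ over $\Delta$ by at least $\zeta$. Hence, for each fixed $k$, all plays satisfy $|\chi_k|\le\Delta+o(1)$ as $T\to\infty$.

Compare the plays $\omega_k\equiv d$ and $\omega_k\equiv-d$ in the first period. Half their difference equals $d=f(sd/\zeta)$ at time $1$, and it is at least $f^M(sd/\zeta)$ at time $M$. Thus $f^M(sd/\zeta)\le\Delta=f^M(h)$, which is (11).

For $N<\infty$ and $s<1$, the opponent plays $\omega_k=\eta_k-\alpha_k$ with $|\eta_k|\le(1-s)d$. For each message history before time $k$, take the closure of the set of compatible values $\chi_k$, and let $m_k$ be the largest measure of these sets. A message splits such a set into $N$ parts, and adding an interval increases the measure of a nonempty compact set by at least the length of the interval. Therefore
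$$m_{(j+1)M}\ge\frac{\zeta^M}{N}\,m_{jM}+2(1-s)d\,\frac{\zeta^M-1}{\zeta-1}=2f^M\Big(\frac{m_{jM}}{2N}\Big).$$
Consequently, the iterates of $t\mapsto f^M(t/N)$ from $t=0$ stay at most $\Delta$. This affine map has a positive constant term, so its slope is below one and its fixed point is at most $\Delta$. Thus $f^M(\Delta/N)\le\Delta=f^M(h)$, which is (12). ∎

## 4 Unmanned Aerial Vehicle Examples

We use the sampling time $\tau=0.05$ s and the period $M=10$ of [1]. All numbers are evaluations of the formulas above. Unless stated otherwise, $\theta=1$.

*Quadcopter carrying an upright pole:* The vehicle flies at constant forward speed through rows of posts, one row per sample. Its lateral position $y$ is velocity controlled, and the pole tip $y_t$ follows a linear inverted pendulum:
$$\dot y=u,\qquad \ddot y_t=\Omega^2(y_t-y),\qquad\Omega^2=9.81\ \mathrm{s^{-2}}.$$
Gusts change $\dot y_t$ by at most $\bar w=0.05$ m/s at each sampling instant. We have $CB=\tau$ and $C\mathbb W=\{0\}$, and the zeros are $z=e^{\Omega\tau}\approx1.170$ and $1/z$. Normalizing $\psi$ to act as $y_t+\dot y_t/\Omega$ on the pole states gives $d=\bar w/\Omega$ and $|\psi B_z|=(z-1)^2/(z\Omega\tau)$.

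If no gap leaves more than $0.2$ m of lateral play, the environment has width one. By Theorem 1, the planner must then choose among more than $z^{10}\approx4.79$ alternatives per period, whatever the tracking controller. If gaps occur at bounded distances, five alternatives suffice.

Without extra clearance we have $s=0$, and Theorem 4 gives the smallest universal disturbance reserve
$$\lambda=\frac{\zeta^{M-1}(N-1)}{N-\zeta^M}.$$

| $N$ | $\le4$ | 5 | 8 | 16 | $\infty$ |
|---|---|---|---|---|---|
| smallest $\lambda$ | none | 77.1 | 8.92 | 5.48 | 4.09 |

If the modes may reduce the disturbance level by 10% per sample, so that $\theta=0.9$, the smallest admissible $N$ rises from 5 to 14.

*Jerk-controlled quadcopter axis:* A triple integrator with zero-order hold has the sampling zeros $-2\pm\sqrt3$ [18]. For an input disturbance and $\mathbb Y=\{0\}$, we get $s=\lambda-1$ and $\zeta=2+\sqrt3$. Condition (11) becomes
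$$\lambda\ge\frac{\zeta+1}{1+\zeta^{2-M}}.$$
This bound equals $1$, $2.37$, $3.73$ and $4.42$ for $M=1,\dots,4$, and it tends to $4.73$. In this worst-case sense, replanning every ten samples is practically no better than planning once.

## 5 Conclusions and Outlook

We derived exact limits for hierarchies in which a slow planner commits to convex corridors and a fast controller keeps a linear system inside them. In narrow environments the planner has to stabilize the zero dynamics. The excited zeros therefore determine how much it must decide and how long it may wait. For unrestricted messages, one task-independent convex lower layer attains every guarantee over all tasks that any hierarchy with the same period can attain.

Several questions remain open. Theorem 1 gives only a lower bound for environments of width greater than one, and Theorem 4 does not cover finite $N$ with $s\ge1$. The worst-case tasks of Proposition 1 use many modes and obstacles, so restricted classes of tasks may permit slower planners. Natural next steps are nonlinear zero dynamics, disturbance sets of different shapes, and obstacle avoidance between the samples.

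## Appendix: Proof of Lemma 1

(a) Choose $K$ with $\Phi+\Gamma K$ Schur stable. Let $b_k=K\hat\xi_k$, where $\hat\xi_0=\xi_0$ and $\hat\xi_{k+1}=\beta_k(\Phi+\Gamma K)\hat\xi_k$, apart from the corrections described below. Between corrections, $\delta_k=\xi_k-\hat\xi_k$ obeys $\delta_{k+1}=\beta_k\Phi\delta_k+\eta_k$. If $\Phi$ is Schur stable, no correction is needed.

Otherwise, consider blocks of $L=jM$ steps. The set $\Phi^L\mathbb B$ can be covered by at most $c\prod_i\max\{1,s_i(\Phi^L)\}$ translates of $\frac12\mathbb B$. Here the $s_i$ are the ordered singular values, and $c$ depends only on the dimension. By Yamamoto's theorem [19], $s_i(\Phi^L)^{1/L}$ tends to the $i$-th largest eigenvalue modulus of $\Phi$. Hence $N^j$ translates suffice for large $j$.

Suppose that $\|\delta\|\le\rho$ at the start of a block. The $j$ messages of the block encode a center $t$ of the covering with $\|\Phi^L\delta-\rho t\|\le\rho/2$. At the end of the block, we add $\rho t$, multiplied by the block's factors $\beta_k$, to $\hat\xi$. The new error is at most $\rho/2+\bar\eta\sum_{i<L}\|\Phi^i\|$, which is at most $\rho$ for large $\rho$. Thus $\delta_k$ is bounded. The estimate $\hat\xi_k$ is a stable system driven by bounded corrections, so $\hat\xi_k$, $b_k$ and $\xi_k$ are bounded as well.

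(b) Suppose that a strategy guarantees $\|\chi_k\|\le\rho$ for $k\le T$, and let $n_z$ be the dimension. For each message history before time $k$, take the closure of the set of compatible values $\chi_k$. Let $m_k$ be the largest volume of these sets.

At time $n_z$, suitable translates of these sets cover $\mathbb D\oplus Z\mathbb D\oplus\dots\oplus Z^{n_z-1}\mathbb D$, which has positive volume. There are at most $N_0\cdots N_{n_z-1}$ histories, so $m_{n_z}$ has a positive lower bound that does not depend on the strategy.

Take a set of volume $m_k$ with $k<T$. For one of the $N_k$ next messages, the closure $\mathbb K$ of the compatible part has volume at least $m_k/N_k$. The set at time $k+1$ is then $(Z\mathbb K+b_k)\oplus\mathbb D$.

The polytope $\mathbb D$ contains a segment through the origin of Euclidean length $l>0$. Since $Z\mathbb K+b_k\subseteq\rho\mathbb B$, every line parallel to this segment meets $Z\mathbb K+b_k$ in measure at most $2\rho\sqrt{n_z}$. Adding the segment increases the measure of every nonempty such intersection by at least $l$. Fubini's theorem gives
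$$m_{k+1}\ge\Big(1+\frac{l}{2\rho\sqrt{n_z}}\Big)\frac{|\det Z|}{N_k}\,m_k .$$
Since $N_0\cdots N_{M-1}\le|\det Z|^M$, the volumes grow geometrically from period to period. For large $T$ this contradicts $m_T\le(2\rho)^{n_z}$. ∎
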